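# Distributed nonsmooth strongly convex optimization over time-varying directed graphs with noisy one-bit messages

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the minimization of an average of $N$ functions that are $\mu$-strongly convex, with subgradients bounded by $D$, on a closed convex set in $\mathbb R^n$. The nodes communicate over a time-varying directed graph with doubly stochastic weights. In each round a node sends one bit per coordinate and receives one independently corrupted bit per coordinate from its whole neighborhood. The problem constants, the horizon $T$, the noise level and a mixing-time bound are assumed known. We develop a randomized algorithm whose mean-square error, with $\nu$ subgradients per round, is $(D/\mu)^2[O(1/(\nu T))+\tilde O(T^{-3/2})]$. The first constant is absolute. The second is polynomial in the mixing time and the noise level, and polylogarithmic in $N$, $n$ and $T$. For $\nu=1$ and large $T$, this improves the $O(\ln T/T)$ bound for distributed quantized mirror descent, which needs error-free links and growing resolution, and it is optimal in high dimension. For fixed dimension and mixing time, a second algorithm reaches relative distance $\varepsilon$ in $\tilde O(\kappa^{-2}(1+\min\{N,1/(N\varepsilon^2)\}))$ rounds, where $\kappa$ is the signal strength. For $\kappa\le1/2$, a lower bound on the complete graph matches this up to logarithms.

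**Keywords** distributed convex optimization, strongly convex optimization, quantized communication, noisy links, variance reduction, lower bounds

## 1 Introduction

In distributed convex optimization, the nodes of a network minimize a sum of private functions by exchanging messages with their neighbors. The nonsmooth strongly convex case is well understood when the messages are exact real vectors. Optimal methods are known for fixed graphs [2, 3]. For time-varying graphs with condition number $\chi$, Kovalev et al. [4] obtained the error $O(1/(\nu T)+\chi^2/T^2)$ on unconstrained regularized problems, using $T$ rounds and $\nu T$ subgradients.

Actual links carry few bits. Xiong, Zhang, Yuan and Xu [1] analyzed distributed quantized mirror descent (DQMD) with quantization resolution $\Delta^t$ over time-varying directed graphs. Their main theorem bounds the squared distance to the optimum by a quantity of order

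$$\frac{\ln T}{T}+\frac1T\sum_{t=1}^T\frac{t}{\Delta^t},\tag{1}$$

where the coefficient of $\ln T/T$ grows at least like $N^3$. For $\Delta^t=t^a$, this bound tends to zero only if $a>1$, and it is $O(\ln T/T)$ only if $a\ge2$. Two questions follow. Can the centralized rate be reached at a fixed resolution, even if the bits are corrupted in transit? How fast can the error due to communication decay when the network is large?

Existing results give partial answers. On error-free links, adaptive quantizers recover the rates of unquantized subgradient and mirror descent methods [5, 6]. Recent compressed methods for nonsmooth problems attain $O(1/T)$ with a server [7] and logarithmic regret on fixed undirected graphs [8]. In those bounds the compression parameter, and in [8] also the spectral gap, enters the leading term. For smooth stochastic problems on fixed graphs these factors can be moved to lower-order terms [9]. Under persistent random errors, the known rates include $O(T^{-1/3})$ for nonsmooth constrained problems on fixed graphs [10], $O(T^{-1/2})$ for smooth problems on time-varying graphs [11], and about $1/T$ for smooth problems by gradient tracking [12]. Mirror descent with link noise is treated in [13, 14].

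To our knowledge, neither the centralized $O(1/T)$ rate nor an $o(1/T)$ communication error has been established for nonsmooth strongly convex problems over noisy time-varying graphs. We obtain both, for doubly stochastic weights, independent noise and known problem parameters. The contributions are as follows.

(1) With one noisy bit per coordinate, we prove the mean-square bound $(D/\mu)^2[O(1/(\nu T))+\tilde O(T^{-3/2})]$ (Theorem 1). The first term is free of the network, the dimension and the noise. For a given mixing time and noise level, the second depends on $N$ and $n$ only through logarithms. The assumptions of [1] on the functions and graphs imply ours.

(2) For fixed dimension and mixing time, we bound the number of rounds for every $N$ and every accuracy (Theorem 2). For signal strength $\kappa\le1/2$ the bound is tight up to logarithms on the complete graph (Theorem 3(a)). For $\nu=1$, the first term of Theorem 1 is tight in high dimension (Theorem 3(b)).

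Section 2 gives the problem and the algorithm, and Section 3 proves the main theorem. Section 4 treats low dimension, Section 5 gives worst-case examples, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi_U$ is the Euclidean projection onto $U$, and $[N]=\{1,\dots,N\}$. A bar denotes the average over the nodes. The spread of numbers $X_i$ is $\max_iX_i-\min_iX_i$. The maps $\operatorname{frac}$ and $\operatorname{clip}$ are the fractional part and the projection onto $[-1,1]$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 2 Problem and algorithm

### 2.1 Problem formulation

There are $N\ge2$ nodes, and node $i$ has access only to $f_i$. They solve

$$\min_{u\in U}\ F(u)=\frac1N\sum_{i=1}^Nf_i(u),\tag{2}$$

where $U\subseteq\mathbb R^n$ is nonempty, closed, convex and known to all. After a common translation we may assume $0\in U$. The graph at round $t$ has weight matrix $W(t)$. For $i\ne j$, $[W(t)]_{ij}>0$ only if $j$ can transmit to $i$ in that round.

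### 2.2 Assumptions and lemmas

Write $W_\alpha(t)=(1-\alpha)I+\alpha W(t)$.

**Assumption 1.** The matrices $W(t)$ are deterministic and doubly stochastic. There is $\chi\ge1$ such that, for all $\alpha\in(0,1/2]$ and $t,L\ge1$,
$$\|W_\alpha(t+L-1)\cdots W_\alpha(t)-\mathbf 1\mathbf 1^{\mathrm T}/N\|\le2e^{-\alpha L/\chi}.$$

**Assumption 2.** At each $u\in U$, node $i$ can evaluate a subgradient $d_i(u)$ such that $\|d_i(u)\|\le D$ and
$$f_i(v)\ge f_i(u)+\langle d_i(u),v-u\rangle+\tfrac\mu2\|v-u\|^2\quad\text{for all }v\in U.$$

Adding this inequality to the one with $u$ and $v$ exchanged shows that $U$ has diameter at most $R=2D/\mu$. Hence (2) has a unique solution $u^*$, and

$$\tfrac\mu2\|u-u^*\|^2\le F(u)-F(u^*)\le DR\qquad(u\in U).\tag{3}$$

In [1], the weights are doubly stochastic, the positive weights are at least $\epsilon_0$, and the union of the graphs over each successive block of $H$ rounds is strongly connected. Each $f_i$ has subgradients bounded by $D$ and is $\delta_f$-strongly convex relative to a $\delta_\varphi$-strongly convex function $\varphi$.

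**Lemma 1.** These conditions imply Assumptions 1 and 2 with $\chi=4N^2H/\epsilon_0$ and $\mu=\delta_f\delta_\varphi$.

*Proof.* The Bregman divergence of $\varphi$ is at least $\frac{\delta_\varphi}2\|v-u\|^2$, which gives Assumption 2.

The matrices $W_\alpha(t)$ are doubly stochastic, have positive diagonals, and have positive entries at least $\alpha\epsilon_0$. By [15, Lemmas 1, 3 and 5], such matrices never increase $\|x-\bar x\mathbf 1\|^2$, and each block multiplies it by at most $1-\alpha\epsilon_0/(2N^2)$. Any $L$ consecutive rounds contain at least $L/H-2$ blocks, and Assumption 1 follows. ∎

The parameter $\chi$ can be much smaller than this. Assumption 1 holds whenever $\|W(t)-\mathbf 1\mathbf 1^{\mathrm T}/N\|\le1-1/\chi$ for all $t$, so $\chi=O(1)$ on expanders of any size.

### 2.3 Quantizer and channel

For $x\in[-1,1]$, let $Q(x)$ equal $1$ with probability $(1+x)/2$ and $-1$ otherwise, using fresh private randomness. Up to an affine change of variable, this is the probabilistic quantizer of [1] with constant resolution and two levels.

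In round $t$, node $j$ broadcasts $s_j^t\in\{-1,1\}^b$, and node $i$ observes only a vector $o_i^t\in\{-1,1\}^b$. Given the past and the current broadcasts, the $Nb$ observed bits are independent, with conditional means

$$\mathbb E\,o_i^t=\kappa\sum_{j=1}^N[W(t)]_{ij}s_j^t,\qquad0<\kappa\le1.\tag{4}$$

Any $b\ge1$ is allowed, and $b=n$ means one bit per coordinate. The nodes share a clock and know $N,\chi,\kappa,\mu,D$ and $T$. They need no identifiers, shared randomness or acknowledgments. Each node evaluates at most $\nu$ subgradients per round, where $\nu$ is a positive integer.

**Remark 1.** The network of [1] can simulate (4) with $\kappa=1$: the receiver applies $Q$ to the weighted sum of the incoming bits. If every link, including the self-loop, flips each bit independently with probability $p<1/2$, the same operation gives $\kappa=1-2p$. For $b=1$ and uniform weights, (4) is the noisy PULL model [16, 17].

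### 2.4 Distributed algorithm

Fix an integer $\ell\ge\ln(200N)$. We first describe four communication routines, each of deterministic duration. The first three use one of the $b$ bit positions, and $\lambda\ge1$ is a precision parameter.

**Gossip$(\lambda)$.** Node $i$ starts from $x_i\in[-\frac12,\frac12]$. Put $\alpha=\kappa^2/(12\cdot10^4\chi\ell^2\lambda)$ and $L=\lceil2\chi\ell/\alpha\rceil$. In each of $L$ rounds, node $i$ sends $Q(\operatorname{clip}x_i)$, observes $o_i$, and sets
$$x_i\leftarrow(1-\alpha)x_i+\alpha o_i/\kappa .$$

**Zoom$(\lambda)$.** Node $i$ starts from $X_i\in[-1,1]$. There are $2\ell$ stages, with widths $\omega=2,1,\frac12,\dots,2^{2-2\ell}$. In a stage, define
$$\operatorname{saw}_a(X)=\operatorname{frac}\Big(\frac X{5\omega}+\frac a2\Big)-\frac12,\qquad a\in\{0,1\}.$$
The jumps of these two functions alternate at spacing $5\omega/2$. Node $i$ can therefore choose $a_i$ so that $\operatorname{saw}_{a_i}$ has no jump in $[X_i-\omega,X_i+\omega]$. For $a=0$ and then $a=1$, all nodes run Gossip$(\lambda)$ on $\operatorname{saw}_a(X_i)$, obtaining $x_i^{(a)}$. Then
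$$X_i\leftarrow X_i+5\omega\big(x_i^{(a_i)}-\operatorname{saw}_{a_i}(X_i)\big).\tag{5}$$

**Agree.** Node $i$ holds an output $X_i$ of Zoom. It sets $Y_i=e^\ell X_i/4$, takes a nearest integer $k_i$ to $Y_i$, and sets $B_i=(-1)^{k_i}$. The following steps are repeated $11\ell$ times.

1. Run Zoom$(1)$ on the $B_i$, and then on fresh private uniform signs.
2. Node $i$ takes the threshold $\frac12$ if its second output is positive, and $-\frac12$ otherwise.
3. It sets $B_i=1$ if its first output exceeds the threshold, and $B_i=-1$ otherwise.

Node $i$ returns $4e^{-\ell}k$, where $k\in\{\lfloor Y_i\rfloor,\lfloor Y_i\rfloor+1\}$ satisfies $(-1)^k=B_i$.

For vectors we use Kashin's representation [18]. There are an absolute constant $C_0\ge1$ and, for every $n$, a matrix $P\in\mathbb R^{n\times2n}$ with $\|P\|\le1$, such that each $q$ with $\|q\|\le1$ equals $C_0n^{-1/2}Pv$ for some $v\in[-1,1]^{2n}$. All nodes use the same $P$.

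**Avg$_m$**, for $m\in[N]$. Node $i$ holds $q_i$ with $\|q_i\|\le1$ and computes its coefficient vector $v_i$. The $2n$ coordinates are processed $b$ at a time, and the result is multiplied by $C_0n^{-1/2}P$.

- If $m<N$, a coordinate is processed by Zoom$(C_0^2m)$ followed by Agree.
- If $m=N$, a coordinate $v$ is encoded by the first $2\ell$ binary digits of $(v+1)/2$. Each digit is averaged by Zoom$(N)$ and rounded to the nearest multiple of $1/N$. The digit averages are then recombined.

One run of Zoom$(\lambda)$ lasts $4\ell L\le C\chi^2\kappa^{-2}\lambda\ell^4$ rounds. Thus Avg$_m$ lasts at most $m\tau$ rounds, where

$$\tau=\big\lceil C_1\chi^2\kappa^{-2}\lceil n/b\rceil\ell^5\big\rceil\tag{6}$$

and $C_1\ge1$ is an absolute constant.

We now turn to optimization. Put $r(u)=\frac\mu2\|u\|^2$, $h_i=f_i-r$ and $G=3D$. On $U$, the function $h_i$ is convex and has the subgradients $d_i(u)-\mu u$, of norm at most $G$. Let $J=\nu\tau$.

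**Local$_i(x,\rho)$**, for $x\in U$ and $\rho>0$. Set $u_1=x$ and $c_j=j(j+1)/2$. For $j=1,\dots,J$ compute
$$u_{j+1}=\Pi_U\Big(x-\frac1{\rho c_j}\sum_{l=1}^jl\,\big(d_i(u_l)-\mu u_l\big)\Big).$$
Return $\rho(x-u_{J+1})$. This takes $\tau$ rounds and needs no communication.

**Main algorithm.** Set $\ell=\lceil\ln(200NnT^7)\rceil$ and $S=T/\tau$. Take $m=N$ if $S\ge3N^2$, and $m=1$ otherwise. Put
$$K=\Big\lfloor\frac S{3m}\Big\rfloor,\quad A_k=(k+1)(k+2)(k+3),\quad a_k=A_k-A_{k-1},\quad\rho_k=\frac{\mu mk(k+3)}{54}.$$
Every node keeps its own copy of the variables below, starting from $y_0=z_0=0$. Epoch $k=1,\dots,K$ begins with
$$w_0=x_k=(A_{k-1}y_{k-1}+a_kz_{k-1})/A_k .$$
In inner step $t=0,\dots,m-1$, node $i$ computes $q_{i,t}=\mathrm{Local}_i(w_t,\rho_k)$ and
$$\sigma_t=\min\{2G,\ \rho_k\|w_t-x_k\|+8G/\sqrt J\}.$$
The nodes then form

$$\hat q_t=\begin{cases}G\,\mathrm{Avg}_m(q_{i,0}/G),&t=0,\\ \hat q_0+\sigma_t\,\mathrm{Avg}_1\big((q_{i,t}-q_{i,0})/\sigma_t\big),&t\ge1,\end{cases}\tag{7}$$

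$$w_{t+1}=\arg\min_{u\in U}\Big\{\langle\hat q_t,u\rangle+r(u)+\frac{\rho_k}m\|u-x_k\|^2+2\rho_k\|u-w_t\|^2\Big\}.\tag{8}$$

The epoch ends with

$$y_k=\frac1m\sum_{t=1}^mw_t,\qquad g_k=\frac1m\sum_{t=0}^{m-1}\hat q_t,\qquad z_k=\Pi_U\Big(-\frac1{\mu A_k}\sum_{l=1}^ka_lg_l\Big).\tag{9}$$

Node $j$ outputs its copy $\hat u_j$ of $y_K$. An epoch lasts at most $3m\tau$ rounds, so the algorithm ends within $T$ rounds. Lemma 4 below shows that the inputs in (7) always lie in the unit ball.

**Remark 2.** Several ingredients are borrowed.

- Damped mixing under noise appears in [10, 11], shrinking scales in [19], and modular messages in [20]. Agree is Rabin's random-threshold protocol [21], with a coin obtained by averaging.
- The optimization scheme uses smoothing and estimate sequences [22], dual averaging [23], inexact oracles [24], and local work between communications [2].
- Estimator (7) is of SVRG type [25], and accelerating across its epochs follows the idea of Katyusha X [26].

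The main point is how these fit the channel. A cheap average has variance of order $1/N$ relative to the squared range of its inputs, while an essentially exact average costs $N$ times as much. Once the nodes agree exactly on $w_t$, they all know the range $\sigma_t$. The channel noise then scales with $\|w_t-x_k\|$, and the third term of (8) absorbs it.

## 3 Convergence analysis

We first prove four lemmas. Lemmas 2 and 3 concern communication, Lemma 4 concerns the local routine, and Lemma 5 describes one epoch. Probabilities in Lemmas 2 and 3 are conditional on the history before the routine starts.

**Lemma 2.** Let Assumption 1 hold, and run Zoom$(\lambda)$ on inputs with mean $\bar X$. There is a random variable $Z$ with $\mathbb EZ=0$ and $\mathbb EZ^2\le1/(64N\lambda)$ such that the following holds, except with probability at most $(8N\ell L+2)e^{-\ell}$. The outputs $X_i'$ have spread at most $e^{-\ell}$, and

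$$|X_i'-\bar X-Z|\le21e^{-\ell}\quad(i\in[N]),\qquad|Z|\le\frac1{8\sqrt{N\lambda}}.\tag{10}$$

*Proof.* Consider one run of Gossip, with rounds indexed from $0$. Define
$$\xi^t=o^t/\kappa-W(t)\operatorname{clip}x^t,\qquad\zeta^0=0,\qquad\zeta^{t+1}=W_\alpha(t)\zeta^t+\alpha\xi^t .$$
For $v\in\mathbb R^N$,
$$\langle v,\xi^t\rangle=\langle v,o^t/\kappa-W(t)s^t\rangle+\langle W(t)^{\mathrm T}v,s^t-\operatorname{clip}x^t\rangle .$$
Apply Hoeffding's lemma first to the observed bits and then to the sent bits. Since $\|W(t)\|\le1$, the expectation of $e^{\langle v,\xi^t\rangle}$ given the past is at most $e^{\|v\|^2/\kappa^2}$. Products of the $W_\alpha(t)$ are deterministic and have norm at most $1$, and $L\le3\chi\ell/\alpha$. Hence, for $t\le L$ and any $v$ determined before the run,

$$\mathbb Ee^{\langle v,\zeta^t\rangle}\le\exp\Big(\frac{\alpha^2L\|v\|^2}{\kappa^2}\Big)\le\exp\Big(\frac{\|v\|^2}{4\cdot10^4\ell\lambda}\Big).\tag{11}$$

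It follows that $\mathbb P(|\zeta_i^t|>1/100)\le2e^{-\ell}$. Call the run good if $|\zeta_i^t|\le1/100$ for all $i$ and $t$. This fails with probability at most $2NLe^{-\ell}$.

In a good run, induction shows that clipping is never active and that $x^t=W_\alpha(t-1)\cdots W_\alpha(0)x^0+\zeta^t$. Assumption 1 then gives

$$|x_i^L-\bar x^0-\zeta_i^L|\le\sqrt Ne^{-2\ell}\le e^{-\ell}.\tag{12}$$

Suppose a stage of Zoom starts with spread at most $\omega$ and both its runs are good. By the choice of $a_i$,
$$\operatorname{saw}_{a_i}(X_j)-\operatorname{saw}_{a_i}(X_i)=\frac{X_j-X_i}{5\omega}\qquad\text{for all }j .$$
Let $\zeta^{\omega,a}$ be the vector $\zeta^L$ of run $a$ in this stage. By (5) and (12), the new value of node $i$ is the old mean plus $5\omega\zeta_i^{\omega,a_i}$, up to an error of at most $5\omega e^{-\ell}$. The new spread is at most $10\omega(1/100+e^{-\ell})\le\omega/2$. So if all $4\ell$ runs are good, the final spread is at most $2^{1-2\ell}\le e^{-\ell}$.

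Define, whether or not the runs are good,
$$Z=\sum_\omega\frac{5\omega}N\sum_{i=1}^N\zeta_i^{\omega,a_i}.$$
Since $\sum\omega\le4$, the first bound in (10) holds when all runs are good.

The $a_i$ are chosen before their stage, so $\mathbb EZ=0$. In one stage, the squared norms of the coefficient vectors of $\zeta^{\omega,0}$ and $\zeta^{\omega,1}$ sum to $25\omega^2/N$, and $\sum25\omega^2\le134$. Applying (11) successively shows that $Z$ is sub-Gaussian with variance proxy
$$\frac{134}{2\cdot10^4\ell\lambda N}\le\frac1{128\ell\lambda N}.$$
This gives the bound on $\mathbb EZ^2$. It also shows that the second bound in (10) fails with probability at most $2e^{-\ell}$. ∎

**Lemma 3.** Let Assumption 1 hold, and run Avg$_m$ on vectors $q_i$ with $\|q_i\|\le1$. There is a random vector $Z$ with $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le1$ such that, except with probability at most $10nNm\tau e^{-\ell}$, all nodes return the same vector $\bar q+Z+\beta$, where
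$$\|Z\|^2\le\frac1{Nm},\qquad\|\beta\|\le Ce^{-\ell}.$$
If $m=N$, then $Z=0$ identically.

*Proof.* Suppose that every call of Zoom satisfies the conclusion of Lemma 2. Note that $21e^{-\ell}\le1/(8N)$.

If $m=N$, each digit average is estimated within $1/(4N)$, so rounding recovers it exactly at every node. Only the truncation error remains, and it is at most $2\cdot4^{-\ell}\le e^{-\ell}$ per coordinate.

If $m<N$, consider one repetition in Agree. Both outputs of every node are within $1/(4\sqrt N)\le1/4$ of the respective means. In particular, unanimous bits stay unchanged. Moreover, the bits become unanimous in each of the following cases:

- If $\bar B\ge0$ and the fresh signs have mean at most $-1/(2\sqrt N)$, all nodes use the threshold $-\frac12$ and set $B_i=1$.
- If $\bar B<0$ and the fresh signs have mean at least $1/(2\sqrt N)$, all nodes use the threshold $\frac12$ and set $B_i=-1$.

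A sum of $N$ uniform signs has second moment $N$ and fourth moment at most $3N^2$. By the Paley–Zygmund inequality and symmetry, the relevant case has conditional probability at least $3/32$. The probability that it never occurs is at most $(29/32)^{11\ell}\le e^{-\ell}$.

Outside this event, the final bits all equal $(-1)^{k_j}$ for some node $j$. The $Y_i$ have spread at most $1/4$, so $k_j\in\{\lfloor Y_i\rfloor,\lfloor Y_i\rfloor+1\}$ for every $i$. All nodes therefore return $4e^{-\ell}k_j$, which is within $2e^{-\ell}$ of $X_j$.

Let $Z_1,\dots,Z_{2n}$ be the variables of Lemma 2 for the calls Zoom$(C_0^2m)$, and put $Z=C_0n^{-1/2}P(Z_1,\dots,Z_{2n})^{\mathrm T}$. The stated bounds follow from Lemma 2 and $\|P\|\le1$.

Finally, each coordinate is processed in at most $m\tau$ rounds. Its exceptional events have total probability at most $(2N+3)m\tau e^{-\ell}$. A union bound over the $2n$ coordinates completes the proof. ∎

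Define the Moreau envelope $h_i^\rho(y)=\min_{u\in U}\{h_i(u)+\frac\rho2\|u-y\|^2\}$. On $U$, for $\rho\le\rho'$,

$$h_i-\frac{G^2}{2\rho}\le h_i^\rho\le h_i,\qquad h_i^{\rho'}\le h_i^\rho+\frac{G^2}2\Big(\frac1\rho-\frac1{\rho'}\Big).\tag{13}$$

The first part holds because $h_i$ is $G$-Lipschitz. For the second, let $u$ attain $h_i^\rho(y)$ and put $\theta=\rho/\rho'$. Testing the point $y+\theta(u-y)$ gives $h_i^{\rho'}(y)\le\theta h_i^\rho(y)+(1-\theta)h_i(y)$, and the first part then applies.

**Lemma 4.** Let Assumption 2 hold, $q=\mathrm{Local}_i(x,\rho)$ and $\delta=8G^2/(\rho J)$. Then $\|q\|\le G$, and there is a number $M$ such that

$$0\le h_i^\rho(y)-M-\langle q,y-x\rangle\le\rho\|y-x\|^2+2\delta\qquad(y\in U).\tag{14}$$

If $q'=\mathrm{Local}_i(x',\rho)$, then $\|q-q'\|\le\rho\|x-x'\|+8G/\sqrt J$.

*Proof.* Since $x\in U$ and $\Pi_U$ is nonexpansive, $\rho\|u_j-x\|\le G$ for all $j$. In particular $\|q\|\le G$. Put $\Phi(u)=h_i(u)+\frac\rho2\|u-x\|^2$, $p_j=d_i(u_j)-\mu u_j$, and
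$$\phi_j(u)=\sum_{l=1}^jl\Big[h_i(u_l)+\langle p_l,u-u_l\rangle+\frac\rho2\|u-x\|^2\Big].$$
The function $\phi_j$ is $\rho c_j$-strongly convex and is minimized over $U$ at $u_{j+1}$. With $\phi_0=0$, we have for $u\in U$
$$\phi_j(u)\ge\phi_{j-1}(u_j)+j\Phi(u_j)+j\langle p_j+\rho(u_j-x),u-u_j\rangle+\frac{\rho c_j}2\|u-u_j\|^2 .$$
The last two terms sum to at least $-j^2(2G)^2/(2\rho c_j)\ge-4G^2/\rho$.

Set $v=u_{J+1}$, $M=\phi_J(v)/c_J$ and $\tilde u=\sum_{j\le J}ju_j/c_J$. Taking $u=u_{j+1}$, summing over $j$ and using convexity gives the first inequality below. The second follows from $\Phi\ge\phi_J/c_J$:

$$\Phi(\tilde u)\le M+\delta,\qquad\Phi(u)\ge M+\frac\rho2\|u-v\|^2\quad(u\in U).\tag{15}$$

Since $q=\rho(x-v)$,
$$h_i(u)+\frac\rho2\|u-y\|^2=\Phi(u)+\langle q,y-x\rangle+\rho\langle v-u,y-x\rangle+\frac\rho2\|y-x\|^2 .$$
By (15), the right side is at least $M+\langle q,y-x\rangle+\frac\rho2\|v-u+y-x\|^2$. This proves the lower bound in (14). For the upper bound, take $u=\tilde u$, note that $\frac\rho2\|\tilde u-v\|^2\le\delta$ by (15), and apply Young's inequality.

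Let $\operatorname{prox}(x)$ minimize $\Phi$ over $U$. By (15), $\rho\|\operatorname{prox}(x)-v\|\le\sqrt{2\rho\delta}=4G/\sqrt J$. The map $x\mapsto x-\operatorname{prox}(x)$ is nonexpansive, which proves the last claim. ∎

Let $\mathcal E$ be the event that every call of Avg in the main algorithm satisfies the conclusion of Lemma 3. Then

$$\mathbb P(\mathcal E^c)\le10nNTe^{-\ell}\le T^{-6}.\tag{16}$$

On $\mathcal E$ all nodes hold identical copies. From now on the variables denote the copies of node 1, so they are also defined off $\mathcal E$.

In epoch $k$, let $e_t=\hat q_t-\bar q_t$. Let $Z_t$ be the vector of Lemma 3 for the call in inner step $t$, multiplied by $G$ if $t=0$ and by $\sigma_t$ if $t\ge1$. Given the history before that call, $Z_t$ has mean zero and second moment at most $4G^2$. Steps $t\ge1$ occur only when $m=N$, and then $Z_0=0$. Hence on $\mathcal E$,

$$e_t=Z_t+\beta_t,\qquad\|\beta_t\|\le CGe^{-\ell}.\tag{17}$$

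Let $M_t$ be the average over the nodes of the numbers $M$ in Lemma 4 at $w_t$. Define
$$F_k=r+\frac1N\sum_{i=1}^Nh_i^{\rho_k},\qquad\Gamma_k(u)=r(u)+\frac1m\sum_{t=0}^{m-1}\big[M_t+\langle\hat q_t,u-w_t\rangle\big],$$
$$\Theta_k(u)=\frac1m\sum_{t=0}^{m-1}\langle e_t,u-w_t\rangle .$$

**Lemma 5.** Let Assumptions 1 and 2 hold. Put $\vartheta=1/N$ if $m=1$, and $\vartheta=0$ if $m=N$. On $\mathcal E$, for all $u\in U$,

$$\Gamma_k(u)\le F_k(u)+\Theta_k(u),\tag{18}$$

$$F_k(y_k)\le\Gamma_k(u)+\frac{3\rho_k}m\|u-x_k\|^2+\eta_k,\qquad\eta_k=\frac{CG^2}{\rho_k}\Big(\frac1J+\vartheta+e^{-\ell}\Big).\tag{19}$$

*Proof.* Inequality (18) is the lower bound in (14), averaged over the nodes and the inner steps.

Write $\rho=\rho_k$ and $x=x_k$. The upper bound in (14) and Young's inequality give
$$F_k(w_{t+1})\le M_t+\langle\hat q_t,w_{t+1}-w_t\rangle+r(w_{t+1})+2\rho\|w_{t+1}-w_t\|^2+\frac{\|e_t\|^2}{4\rho}+2\delta .$$
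The objective in (8) is $4\rho$-strongly convex. Therefore, for all $u\in U$,
$$\begin{aligned}F_k(w_{t+1})+\frac\rho m\|w_{t+1}-x\|^2\le{}&M_t+\langle\hat q_t,u-w_t\rangle+r(u)+\frac\rho m\|u-x\|^2\\&+2\rho\big(\|u-w_t\|^2-\|u-w_{t+1}\|^2\big)+\frac{\|e_t\|^2}{4\rho}+2\delta .\end{aligned}$$
Averaging over $t$, and using $w_0=x$ and the convexity of $F_k$, we obtain
$$F_k(y_k)\le\Gamma_k(u)+\frac{3\rho}m\|u-x\|^2+2\delta+\frac1m\sum_{t=0}^{m-1}\Big(\frac{\|e_t\|^2}{4\rho}-\frac\rho m\|w_t-x\|^2\Big).$$

By (17), $\|e_t\|^2\le2\|Z_t\|^2+CG^2e^{-\ell}$. If $m=1$, then $\|Z_0\|^2\le G^2/N$. If $m=N$, then
$$\frac{\|Z_t\|^2}{2\rho}\le\frac{\sigma_t^2}{2\rho N}\le\frac\rho N\|w_t-x\|^2+\frac{64G^2}{\rho JN}.$$
In both cases (19) follows. ∎

We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, in the model of Section 2.3. Let $\tau$ be given by (6) with $\ell=\lceil\ln(200NnT^7)\rceil$, and let $S=T/\tau$. For every $T\ge1$ and $j\in[N]$, the main algorithm satisfies

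$$\frac\mu2\,\mathbb E\|\hat u_j-u^*\|^2\le\mathbb EF(\hat u_j)-F(u^*)\le\frac{CD^2}\mu\left(\frac1{\nu T}+\frac1{S^2}+\min\Big\{\frac1{NS},\frac N{S^2}\Big\}\right),\tag{20}$$

where $C$ is an absolute constant.

*Proof.* The first inequality is (3). If $S<3$, the second also follows from (3). So let $S\ge3$. Then $K\ge1$ and $K\ge S/(6m)$.

*Step 1: a bound on $\mathcal E$.* Define
$$\psi_0(u)=A_0\big(F(0)-GR+r(u)\big),\qquad\psi_k=\psi_{k-1}+a_k\Gamma_k .$$
Then $\psi_0\le A_0F$ on $U$. The function $\psi_k$ is $\mu A_k$-strongly convex, and by (9) it is minimized over $U$ at $z_k$. Hence

$$\psi_k(z_k)\ge\psi_{k-1}(z_{k-1})+\frac{\mu A_{k-1}}2\|z_k-z_{k-1}\|^2+a_k\Gamma_k(z_k).\tag{21}$$

Apply (19) at $u=(A_{k-1}y_{k-1}+a_kz_k)/A_k$, for which $u-x_k=(a_k/A_k)(z_k-z_{k-1})$. Since $a_k=3(k+1)(k+2)$, we have $3\rho_ka_k^2/(mA_k)=\mu A_{k-1}/2$. The convexity of $\Gamma_k$ gives

$$A_kF_k(y_k)\le A_{k-1}\Gamma_k(y_{k-1})+a_k\Gamma_k(z_k)+\frac{\mu A_{k-1}}2\|z_k-z_{k-1}\|^2+A_k\eta_k.\tag{22}$$

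Put $F_0=F_1$ and $E_k=A_kF_k(y_k)-\psi_k(z_k)$, so that $E_0\le6GR$. By (18), (21) and (22),
$$E_k-E_{k-1}\le A_{k-1}(F_k-F_{k-1})(y_{k-1})+A_{k-1}\Theta_k(y_{k-1})+A_k\eta_k .$$
The first term on the right is zero for $k=1$. For $k\ge2$, (13) bounds it by
$$\frac{54G^2(k+1)^2}{\mu m(k-1)(k+3)}\le\frac{CG^2}{\mu m}.$$
Also $A_k/\rho_k\le Ck/(\mu m)$. Finally, (13) and (18) give
$$F(y_K)\le F_K(y_K)+\frac{G^2}{2\rho_K},\qquad\psi_K(z_K)\le\psi_K(u^*)\le A_KF(u^*)+\sum_{k=1}^Ka_k\Theta_k(u^*).$$
Summing over $k$ and dividing by $A_K\ge K^3$, we find that on $\mathcal E$

$$F(y_K)-F(u^*)\le\frac{CD^2}\mu\Big(\frac1{K^3}+\frac1{mK^2}+\frac{1/J+\vartheta+e^{-\ell}}{mK}\Big)+\Xi,\tag{23}$$

where $\Xi=A_K^{-1}\sum_{k}[A_{k-1}\Theta_k(y_{k-1})+a_k\Theta_k(u^*)]$.

*Step 2: expectations.* Let $\Xi'$ be $\Xi$ with each $e_t$ replaced by $Z_t$. On $\mathcal E$, (17) gives $|\Xi-\Xi'|\le CKGRe^{-\ell}$.

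The points $y_{k-1}$ and $w_t$ lie in $U$ and are determined before the call that produces $Z_t$. Thus $\mathbb E\Xi'=0$, and $(\mathbb E\Xi'^2)^{1/2}\le2KGR$ by the triangle inequality. By the Cauchy–Schwarz inequality and (16),
$$\mathbb E[\Xi'\mathbf 1_{\mathcal E}]=-\mathbb E[\Xi'\mathbf 1_{\mathcal E^c}]\le2KGR\,T^{-3}.$$
Off $\mathcal E$, every output still lies in $U$, so (3) applies. As $K\le T$ and $e^{-\ell}\le T^{-7}$,
$$\mathbb EF(\hat u_j)-F(u^*)\le\frac{CD^2}\mu\Big(\frac1{K^3}+\frac1{mK^2}+\frac1{mKJ}+\frac\vartheta{mK}+\frac1{T^2}\Big).$$

*Step 3: the two values of $m$.* In both cases $mKJ\ge\nu T/6$ and $T\ge S$.

If $m=1$, the remaining terms are at most $C(S^{-2}+(NS)^{-1})$. Here $S<3N^2$, so $(NS)^{-1}\le3N/S^2$.

If $m=N$, then $S\ge3N^2$, so $K\ge N$. The remaining terms are at most $2/(NK^2)\le72N/S^2$, and $N/S^2\le(NS)^{-1}$.

This proves (20). ∎

Two corollaries follow. The first bounds the communication error for all network sizes at once.

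**Corollary 1.** Under the conditions of Theorem 1,
$$\mathbb E\|\hat u_j-u^*\|^2\le\frac{CD^2}{\mu^2}\Big(\frac1{\nu T}+\Big(\frac\tau T\Big)^{3/2}\Big).$$
In particular, if $b=n$ and $\nu\ge\sqrt T$, the error is at most $CD^2\mu^{-2}\chi^3\kappa^{-3}\ell^{15/2}\,T^{-3/2}$.

*Proof.* The minimum in (20) is at most the geometric mean $S^{-3/2}$ of its two arguments. If $S\ge1$, then $S^{-2}\le S^{-3/2}$. If $S<1$, use (3). ∎

**Corollary 2.** Let the functions and graphs satisfy the assumptions of [1, Theorem 1]. Suppose each node sends $n$ bits and evaluates one subgradient per round, and each link flips each bit independently with known probability $p<1/2$. Run the main algorithm with $\kappa=1-2p$ and any valid $\chi$, for example $4N^2H/\epsilon_0$. Whenever $T\ge\tau^2\min\{\tau,N\}$,
$$\mathbb E\|\hat u_j-u^*\|^2\le\frac{CD^2}{\delta_f^2\delta_\varphi^2\,T}.$$

*Proof.* By Lemma 1 and Remark 1, Theorem 1 applies. Use (20) if $T\ge N\tau^2$, and Corollary 1 if $T\ge\tau^3$. ∎

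**Remark 3.** Since $\tau$ is polylogarithmic in $T$, Corollary 2 covers all large $T$. Compared with (1), it removes the factor $\ln T$ and a network factor of order $N^3H/\epsilon_0$. It also replaces the growing resolution by two levels and tolerates bit errors. Lipschitz continuity of $\nabla\varphi$ and separate convexity of the Bregman divergence are not needed.

In exchange, the algorithm is randomized, uses Euclidean projections, and needs the parameters listed in Section 2.3. The factor $\tau$ is large, and we claim no improvement for short horizons.

## 4 Discussion for a special case

When $n$ is small, the exponent $3/2$ can be raised to $2$ with one subgradient per round. The price is an extra factor $n$ and heavier local arithmetic. We use the classical center-of-gravity method, with an output rule that needs no function values.

Fix $\varepsilon\in(0,1]$ and put
$$\delta=\frac{\varepsilon D}4,\qquad m=\min\Big\{N,\Big\lceil\frac{64}{N\varepsilon^2}\Big\rceil\Big\},\qquad K=\Big\lceil3n\ln\frac{64}{\varepsilon^2}\Big\rceil .$$
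We may assume that $U$ is not a single point. Volumes and centroids are taken in its affine hull. Start from $U_0=U$. For $k=1,\dots,K$, let $x_k$ be the centroid of $U_{k-1}$, or $0$ if that set is empty, and compute
$$g_k=D\,\mathrm{Avg}_m\big(d_i(x_k)/D\big),\qquad U_k=\{u\in U_{k-1}:\langle g_k,u-x_k\rangle<0\}.$$
Each node outputs the point of least norm in

$$V=\Big\{u\in U:\ \langle g_k,u-x_k\rangle+\frac\mu2\|u-x_k\|^2\le\frac{\delta^2}{2\mu}\ \text{ for all }k\Big\},\tag{24}$$

or $0$ if $V$ is empty.

**Theorem 2.** Let Assumptions 1 and 2 hold, in the model of Section 2.3. Take $\ell=\lceil C_2\ln(2Nn\chi/(\kappa\varepsilon))\rceil$, where $C_2$ is a sufficiently large absolute constant. Then the method above achieves $\mathbb E\|\hat u_j-u^*\|^2\le5\varepsilon^2D^2/\mu^2$ at every node within

$$C\,n\Big\lceil\frac nb\Big\rceil\frac{\chi^2\ell^6}{\kappa^2}\Big(1+\min\Big\{N,\frac1{N\varepsilon^2}\Big\}\Big)\tag{25}$$

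rounds, using $K$ subgradients per node.

*Proof.* The method lasts at most $K(m\tau+1)$ rounds, which gives (25). For large $C_2$, Lemma 3 shows that all calls succeed except with probability at most $10nNKm\tau e^{-\ell}\le\varepsilon^2$, and that $\|\beta\|\le\varepsilon/8$. The choice of $m$ gives $\|Z\|\le\varepsilon/8$. So on success the nodes hold the same $g_k$, and $\|g_k-\bar d(x_k)\|\le\delta$.

Assumption 2 and (3) give $\langle\bar d(x_k),u^*-x_k\rangle\le-\mu\|u^*-x_k\|^2$. Hence
$$\langle g_k,u^*-x_k\rangle\le-\mu\|u^*-x_k\|^2+\delta\|u^*-x_k\|\le-\frac\mu2\|u^*-x_k\|^2+\frac{\delta^2}{2\mu},$$
so $u^*\in V$.

Suppose that $\|\hat u_j-u^*\|>4\delta/\mu$, and let $w$ be the midpoint of these two points of $V$. The constraint functions in (24) are $\mu$-strongly convex, so for every $k$
$$\langle g_k,w-x_k\rangle\le\frac{\delta^2}{2\mu}-\frac\mu8\|\hat u_j-u^*\|^2<-\frac{\delta^2}\mu .$$
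Put $\theta=\varepsilon^2/64$. Since $\|g_k\|\le2D$ and $2DR\theta=\delta^2/\mu$, the set $(1-\theta)w+\theta U$ lies in every $U_k$. Thus $\operatorname{vol}U_K\ge\theta^n\operatorname{vol}U$, and no cut is degenerate.

By Grünbaum's theorem [27], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So $\operatorname{vol}U_K\le(1-1/e)^K\operatorname{vol}U<\theta^n\operatorname{vol}U$, a contradiction.

Therefore $\|\hat u_j-u^*\|\le\varepsilon D/\mu$ on success. Failure contributes at most $\varepsilon^2R^2=4\varepsilon^2D^2/\mu^2$ to the expectation. ∎

## 5 Worst-case examples

Two families of problems show which parts of the bounds are necessary. The first adapts the information argument used for broadcast in the noisy PULL model [16, 17]. The second is a strongly convex form of Nemirovski's construction [28].

**Theorem 3.** Let $U$ be the ball of radius $D/(2\mu)$ about $0$. Consider any $T$-round algorithm, possibly with identifiers and shared randomness.

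(a) Let $W(t)=\mathbf 1\mathbf 1^{\mathrm T}/N$, let the channel be (4) with $\kappa\le1/2$, and let $0<\varepsilon\le1/8$. Local computation is unrestricted. If $\mathbb E\|\hat u_j-u^*\|^2\le\varepsilon^2D^2/\mu^2$ for every node and all functions satisfying Assumption 2, then
$$T\ge\frac{c\,n}{b\kappa^2}\Big(1+\min\Big\{N,\frac1{N\varepsilon^2}\Big\}\Big).$$

(b) Suppose each node accesses its function only through one value-and-subgradient query in $U$ per round. Communication is unrestricted. If $n\ge CT^4\ln(2NT)$, then for every $j$ there are functions satisfying Assumption 2 with $\mathbb E\|\hat u_j-u^*\|^2\ge D^2/(400\mu^2T)$.

*Proof.* (a) Put $N_0=\lceil4\varepsilon N\rceil\le N-1$, and let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. Take $f_i(u)=r(u)-\frac D2\langle v,u\rangle$ for $i\le N_0$, and $f_i=r$ otherwise. Then Assumption 2 holds, $u^*=N_0Dv/(2\mu N)$, and $\|u^*\|^2\ge4\varepsilon^2D^2/\mu^2$.

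Let $Y$ be everything seen by node $N$, and let $I$ be the mutual information of $v$ and $Y$ in nats. Pinsker's inequality and the independence of the coordinates of $v$ give
$$\sum_{l=1}^n\mathbb E\big(\mathbb E[\sqrt n\,v_l\mid Y]\big)^2\le2I .$$
The conditional mean minimizes the mean-square error, so $\mathbb E\|\hat u_N-u^*\|^2\ge(1-2I/n)\|u^*\|^2$. The assumed accuracy forces $I>n/4$.

On the other hand, $I$ is at most the average relative entropy between the actual execution and any reference execution in which $Y$ is independent of $v$. The relative entropy between signs with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$. We apply the chain rule with two reference executions.

- Replace the observations of node $N$ by uniform signs. This gives $I\le bT\kappa^2$.
- For every receiver $i>N_0$, delete the terms $j\le N_0$ from (4). These receivers then evolve independently of $v$. Each mean changes by at most $\kappa N_0/N$, so $I\le\frac43bT\kappa^2N_0^2/N$.

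Since $N_0\le5\max\{1,\varepsilon N\}$, the claim follows.

(b) Write $u=Dw/(2\mu)$, so that $w$ ranges over the unit ball. We may assume that the output $\hat w$ of node $j$ lies in this ball. Let $v_1,\dots,v_{2T}$ be independent and uniform on $\{\pm n^{-1/2}\}^n$, and put $\gamma=1/(100T^2)$. Give every node the function $\frac{D^2}{4\mu}\Psi(w)$, where
$$\Psi(w)=\max_{l\le2T}\big(\langle v_l,w\rangle-l\gamma\big)+\tfrac12\|w\|^2 .$$
The oracle uses the least maximizing index. Assumption 2 holds.

Consider a modified execution in which the queries of round $t$ are answered using only the indices $l\le t$. These queries are independent of $v_t,\dots,v_{2T}$, and $\hat w$ is independent of $v_{T+1},\dots,v_{2T}$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all of the following have absolute value at most $\gamma/3$:

- $\langle v_l,v_{l'}\rangle$ for $l\ne l'$;
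- $\langle v_l,w\rangle$ for each query $w$ of round $t$ and each $l\ge t$;
- $\langle v_l,\hat w\rangle$ for $l>T$.

On this event, index $t$ strictly dominates all later indices at the queries of round $t$. The modified and actual executions therefore coincide.

Let $w^*$ minimize $\Psi$ on the ball. Testing the point $-\frac1{2T}\sum_lv_l$ gives $\Psi(w^*)\le-\frac1{4T}+\frac\gamma2$. Hence $\langle v_l,w^*\rangle\le-\frac1{4T}+(2T+\frac12)\gamma$ for every $l$. For $l>T$ it follows that
$$\langle v_l,\hat w-w^*\rangle\ge\frac1{4T}-3T\gamma\ge\frac1{5T}.$$
Summing over $l>T$ and using $\|\sum_{l>T}v_l\|^2\le2T$ gives $\|\hat w-w^*\|^2\ge1/(50T)$. Rescaling and averaging over the $v_l$ proves the claim. ∎

**Remark 4.** The graph in Theorem 3(a) has $\chi=1$. For $b\le n$ and $\kappa\le1/2$, the bound (25) on this graph exceeds the lower bound by at most a factor $Cn\ell^6$. In fixed dimension, the dependence on $N$, $\varepsilon$ and $\kappa$ is thus determined up to logarithms. The hardest size is $N\approx1/\varepsilon$, where the squared error is of order $T^{-2}$ up to logarithms. This lower bound concerns the channel (4) and does not apply to error-free links.

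## 6 Conclusion

For doubly stochastic time-varying directed graphs with known parameters, one noisy bit per coordinate suffices for the centralized $O(1/T)$ rate in nonsmooth strongly convex optimization. For large $T$ the constant is absolute, and the rate is optimal in high dimension with one subgradient per round. For a given mixing time and noise level, the error due to communication is $\tilde O(T^{-3/2})$, with only logarithmic dependence on $N$ and $n$. In fixed dimension the whole error is $\tilde O(T^{-2})$, and for $\kappa\le1/2$ this exponent is tight in the worst case over $N$.

We have not shown that the dimension-free exponent $3/2$ is optimal; our results place the best exponent between $3/2$ and $2$. The optimal dependence on $\chi$, and the case of an unknown noise level, also remain open.
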